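\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rms}{rms}

\title{Koopman Theory and the Exact Order of Haar Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

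\begin{abstract}
The simplest approximation in Koopman theory projects the Perron--Frobenius operator onto piecewise constants over $n$ cells. This is Ulam's method, and it is the large-sample limit of Extended Dynamic Mode Decomposition with a Haar dictionary. This paper determines its order of convergence for smooth expanding maps of the circle. For every $C^4$ map and every bounded observable, the error in the computed invariant average is $O(N^{-3/2}\log^C N)$ in root mean square over $N\le n<2N$. The classical bound is $O(n^{-1}\log n)$. The new rate also holds in the bounded Lipschitz metric, and along almost every nested family of dyadic grids. For a simple eigenvalue $\lambda\ne1$ outside the essential spectral radius on $BV$, the order is $3/2-s(\lambda)$ in almost every smooth coordinate system, where $s(\lambda)$ solves a pressure equation. This exceeds the Keller--Liverani exponent by at least $1/2$. Both exponents are shown to be exact almost surely. The proofs expand the Galerkin residual in oscillatory integrals whose weights form a probability distribution, and then establish square-root cancellation.
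\end{abstract}

\section{Introduction}
A data-driven study of a dynamical system usually ends with a finite matrix. Long-run averages are read from its leading eigenvector, and rates of mixing from its other eigenvalues. Koopman theory views this matrix as a finite section of the Koopman operator $\mathcal U$ or the Perron--Frobenius operator $\cP$. For an expanding map $w$ of the circle these are
\[
\mathcal Uf=f\circ w,\qquad (\cP\phi)(y)=\sum_{w(x)=y}\frac{\phi(x)}{w'(x)} .
\]
The oldest finite section is Ulam's \cite{ulam}. It replaces $\cP$ by $\Pi_n\cP$, where $\Pi_n$ averages over $n$ equal cells. With uniformly distributed samples, it is the limit of Extended Dynamic Mode Decomposition (EDMD) with a dictionary of indicator functions \cite{klus,korda}.

Kurdila and Bobade \cite{kb} argued that Koopman theory needs rates of convergence. They bounded the error in one application of these operators, and the weak$^*$ error in projected measures, in terms of linear approximation spaces. Haar bases and warped wavelets are among their main examples. Such estimates leave open the true rate for the quantities that are actually read from the matrix.

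For piecewise expanding maps, Li \cite{li} proved that Ulam's invariant densities converge. Keller \cite{keller} obtained the rate $n^{-1}\log n$ in $L^1$; see \cite{kmy} for circle maps. Bose and Murray \cite{bm} showed that this $L^1$ rate is sharp in the piecewise expanding class. For an eigenvalue $\lambda$ outside the essential spectral radius $\kappa$, the theory of Keller and Liverani \cite{kl} gives every order below
\begin{equation}\label{eq:KL}
1-\frac{\log|\lambda|}{\log\kappa}.
\end{equation}
Related spectral results appear in \cite{bh,froyland}, and nonautonomous systems are treated in \cite{gln}. Exponential rates are available for analytic maps with trigonometric dictionaries \cite{wormell}. We know of no better general bounds for the averages or eigenvalues computed by Ulam's method, and of no matching lower bounds for smooth maps. Galerkin methods for elliptic problems double their order for such quantities \cite{bo}, so one might expect either first or second order. We show that in general neither is correct.

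\subsection{Types of Approximation Problems}
\noindent\underline{The case of the invariant measure:} Here we seek the rate at which the computed average of an observable approaches the true one. Our upper bound holds for every map, on the ordinary uniform grid.

\medskip
\noindent\underline{The case of the other eigenvalues:} Here the dual eigenfunction is rougher, and the rate depends on the eigenvalue. We prove the result for almost every smooth warp of the grid, in the sense of the warped wavelets of \cite{kp,kb}. One warp is drawn and then used for all $n$. Equivalently, we apply the uniform grid to almost every smooth conjugate of $w$.

\medskip
In both cases the dynamics is one-dimensional and there is no sampling error. The rates hold for most $n$, and nothing is claimed for an individual prescribed $n$.

\subsection{Approach and Philosophy}
Each error is the pairing of a residual of size $1/n$ with a rough dual function. The classical bounds take absolute values in this pairing. We show that its $n$ local contributions cancel like independent random variables. The difficulty is that the residual depends on the position of the grid along backward orbits of length comparable to $\log n$. Any constant lost at each step would therefore cost a power of $n$. Two facts prevent such a loss. The Fourier weights of a single step sum to exactly one. Also, a pair of backward orbits gains a factor $1/w'$ at every point, from the warp if the point is new and from the forced choice of branch if it is a return.

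Several of the ideas have precedents. Averaging over lattices to expose square-root cancellation is classical \cite{kendall}, and Lemma \ref{lem:sieve} is an inequality of large sieve type \cite{montgomery}. Guih\'eneuf and Monge \cite{gm} use equidistribution of rounding errors for generic expanding maps, over a fixed number of steps. Gossart \cite{gossart} uses a smooth random perturbation to decorrelate the phases of orbits in a trace formula.

\section{Overview of Primary Results}
Throughout, $w$ is a $C^4$ map of $\T=\mathbb R/\Z$ with $w'>1$, and $\mu$ is its absolutely continuous invariant probability measure. For a sequence of errors we write
\[
\rms_N(E_n)=\Big(\frac1N\sum_{N\le n<2N}|E_n|^2\Big)^{1/2}.
\]
If $\rms_N(E_n)\le N^{-\beta+o(1)}$, then for every $\epsilon>0$ Chebyshev's inequality gives $|E_n|\le n^{-\beta+\epsilon}$ on a set of $n$ of density one.

\subsection*{The case of the invariant measure}
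Let $\mu_n$ be Ulam's invariant measure. Theorem \ref{th:measure} shows that, for every $w$ and every bounded $f$,
\[
\rms_N\big(\mu_n(f)-\mu(f)\big)\le C\,\|f\|_\infty\,N^{-3/2}\log^CN .
\]
The same rate holds in the bounded Lipschitz metric $d_{BL}$. Corollary \ref{cor:dyadic} gives it at every level of almost every dyadic multiresolution.

\subsection*{The case of the other eigenvalues}
Let $\kappa=\lim_k\|1/(w^k)'\|_\infty^{1/k}$, and let $\lambda$ be an algebraically simple eigenvalue of $\cP$ with $|\lambda|>\kappa$. Such eigenvalues other than $1$ do occur \cite{kr}. Define $s=s(\lambda)$ by
\begin{equation}\label{eq:s}
\lim_{k\to\infty}\Big(\int_\T\big((w^k)'\big)^{-2s}dx\Big)^{1/k}=|\lambda|^2 .
\end{equation}
The logarithm of the left side is the pressure of $-(1+2s)\log w'$, which is continuous and strictly decreasing in $s$. Hence $s(1)=0$ and $0\le s\le\log|\lambda|/\log\kappa<1$. For $\lambda\neq1$, Theorems \ref{th:eig} and \ref{th:exact} show that almost every warp satisfies
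\[
\limsup_{N\to\infty}\frac{\log\rms_N(\lambda_n-\lambda)}{\log N}=-\Big(\frac32-s(\lambda)\Big).
\]
This order is always greater than $1/2$, whereas \eqref{eq:KL} tends to zero as $|\lambda|\downarrow\kappa$. Theorem \ref{th:exact} also shows that the order $3/2$ is almost surely exact for each Lipschitz observable that is not cohomologous to a constant.

\subsection{Notation and Basic Definitions}
We put $e(x)=e^{2\pi\ii x}$ and $\br t=(1+t^2)^{1/2}$. For $x\in\T$, $\|x\|$ is its distance to $0$. We write $A\lesssim B$ for $A\le CB$, $A\approx B$ for two-sided bounds, and $A\preceq B$ for $A\le C(\log N)^CB$. Constants may depend on $w$, $\lambda$, the law of the warp, and fixed small exponents. They do not depend on $n,N,k$ or the realization of the warp. Always $N$ is large and $N/2\le n\le4N$.

The Sobolev space $H^r$ is the approximation space $A^{r,2}(L^2)$ of trigonometric polynomials. The derivative of a $BV$ function is a measure. The hat function and its Fourier transform are
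\[
\Lambda(z)=(1-|z|)_+,\qquad p(\theta)=\Big(\frac{\sin\pi\theta}{\pi\theta}\Big)^2 .
\]
Fix a smooth $\varpi\ge0$ that is supported in $[1/2,4]$ and equals $1$ on $[1,2]$. For sequences in a Hilbert space set $(X,Y)_N=N^{-1}\sum_n\varpi(n/N)(X_n,Y_n)$. The associated seminorm $\|\cdot\|_N$ dominates $\rms_N$ and has the same upper exponent as $N\to\infty$. Its kernel satisfies
\[
H_N(x):=\frac1N\sum_n\varpi(n/N)e(nx),\qquad |H_N(x)|\lesssim\overline H_N(x):=(1+N\|x\|)^{-2}.
\]

\section{Perron--Frobenius Operators and Warped Haar Spaces}
\subsection{The Class of Dynamical Systems}
We use the following classical facts \cite{baladi}. Distortion is bounded, so that $|(w^k)''|\lesssim((w^k)')^2$ and $\cP^k1\lesssim1$. On $BV$, the spectrum of $\cP$ in $\{|z|>\kappa\}$ consists of isolated eigenvalues of finite multiplicity. The eigenvalue $1$ is simple, and it is the only one of modulus one.

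Fix a simple eigenvalue $\lambda$, possibly $1$, and a number $\tau$ with $\kappa<\tau<|\lambda|$. Let $\rho$ be the eigenfunction and $g\in BV^*$ the eigenfunctional, with $g(\rho)=1$. When $\lambda=1$ we take $g(\phi)=\int\phi$. The reduced resolvent $\cS$ is bounded on $BV$, and
\begin{equation}\label{eq:S}
\cS(\lambda-\cP)\phi=\phi-g(\phi)\rho .
\end{equation}
Differentiation gives
\begin{equation}\label{eq:diff}
(\cP\phi)'=\cQ\phi'+\cR\phi,\qquad \cQ\delta_x=\frac{\delta_{w(x)}}{w'(x)},\qquad\cR\phi=\cP\big((1/w')'\phi\big).
\end{equation}
By bounded distortion, $\cQ^k$ has norm $O(\tau^k)$ on measures, on $L^\infty$ and on $C^1$. With $u=\cR\rho$ we have
\begin{equation}\label{eq:rho}
\lambda\rho'=\sum_{k\ge0}\lambda^{-k}\cQ^ku .
\end{equation}
Using this identity repeatedly shows that $\rho\in C^2$.

\subsection{Warped Haar Spaces}
Let $\varphi$ be the convolution of $\Lambda$ with an even smooth probability density on $[-1,1]$. Its integer translates reproduce affine functions. Let $\varphi_{i,j}$ be the periodization of $\varphi(2^ix-j)$. Fix any $r>4$ and put
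\begin{equation}\label{eq:warp}
M(x)=x+c_*\sum_{i\ge3}2^{-ri}\sum_{0\le j<2^i}\xi_{i,j}\varphi_{i,j}(x).
\end{equation}
We call $M$ \emph{admissible} if all $|\xi_{i,j}|\le1$. Admissible warps are bounded in $C^{r'}$ for every $r'<r$. We take $c_*>0$ so small that they are uniformly diffeomorphisms and that $T_M=M\circ w\circ M^{-1}$ has $\inf_M\min T_M'>1$. In the \emph{random warp}, the $\xi_{i,j}$ are independent copies of $\sum_{m\ge1}2^{-m}U_m$, where the $U_m$ are independent and uniform on $[-1,1]$. The characteristic function of this law decays faster than every power.

Objects attached to $T_M$ carry the subscript $M$. The map $M^*\phi=M'\cdot\phi\circ M$ conjugates $\cP_M$ to $\cP$, and we normalize so that $M^*\rho_M=\rho$. Thus $\Pi_n\cP_M$ is the Galerkin approximation for $w$ in the warped Haar space. The ordinary Ulam method is the case $M=\mathrm{id}$.

\subsection{The Galerkin Residual}
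Averaging over cells splits each jump between the two adjacent grid points:
\[
(\Pi_n\phi)'=J_n\phi',\qquad J_n\delta_x=\sum_{X\in\Z/n}\Lambda(n(x-X))\,\delta_X .
\]
Likewise $(\Pi_n-I)\phi=K_n\phi'$, where $K_n\delta_x=(\Pi_n-I)1_{[x,\infty)}$ has mean zero and is supported in the cell of $x$. We have
\begin{equation}\label{eq:K}
n\|K_n\sigma\|_{L^1}+\Var(K_n\sigma)\le3\|\sigma\|_{TV}.
\end{equation}

\begin{lemma}\label{lem:res}
For large $n$, uniformly in admissible $M$, the operator $\Pi_n\cP_M$ has exactly one eigenvalue $\lambda_n$ near $\lambda$. Its eigenfunction $\rho_n$, normalized by $g(M^*\rho_n)=1$, is bounded in $BV$, and
\[
d_n:=|\lambda_n-\lambda|+\|M^*\rho_n-\rho\|_{L^2}\to0 .
\]
The residual $r_n=(\Pi_n-I)\cP_M\rho_n$ satisfies
\begin{gather}
\lambda_n-\lambda=g(M^*r_n),\qquad M^*\rho_n-\rho=\cS M^*r_n-(\lambda_n-\lambda)\cS M^*\rho_n,\label{eq:err}\\
r_n=\sum_{k\ge0}\lambda^{-k}r_{n,k}+K_n\sigma_n,\qquad r_{n,k}:=K_n(\cQ_MJ_n)^ku_M,\label{eq:series}
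\end{gather}
where $\|\sigma_n\|_{TV}\lesssim d_n$ and $\|(\cQ_MJ_n)^k\|_{TV}\lesssim\tau^k$.
\end{lemma}
\begin{proof}
A sequence with $\|T_MX_i-X_{i-1}\|\le2/n$ stays within $C/n$ of a true orbit, because inverse branches contract. For large $n$ it therefore satisfies
\begin{equation}\label{eq:pseudo}
\prod_{i=1}^k\frac1{T_M'(X_i)}\lesssim e^{Ck/n}\|1/(w^k)'\|_\infty\lesssim\tau^k .
\end{equation}
This bounds $(\cQ_MJ_n)^k$. With \eqref{eq:diff} it gives
\[
\Var\big((\Pi_n\cP_M)^k\phi\big)\lesssim\tau^k\Var\phi+\|\phi\|_{L^1},
\]
and the same bound holds for $\cP$. After conjugation by $M^*$, the approximations are $L^1$ contractions within $C/n$ of $\cP$ in the $BV\to L^1$ norm. Under these hypotheses, \cite[Theorem 1 and Corollary 1]{kl} states that the spectral projections near $\lambda$ are uniformly bounded on $BV$, converge in the $BV\to L^1$ norm, and eventually have the unperturbed rank. Moreover,
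\begin{equation}\label{eq:cont}
|g(\phi)|=|\lambda|^{-k}|g(\cP^k\phi)|\lesssim|\lambda|^{-k}\big(\tau^k\Var\phi+\|\phi\|_{L^1}\big).
\end{equation}
So $g$ is $L^1$-continuous on bounded subsets of $BV$, and the first assertions follow.

Applying $g$ and $\cS$ to $(\lambda-\cP)M^*\rho_n=M^*r_n-(\lambda_n-\lambda)M^*\rho_n$ gives \eqref{eq:err}. The measure $\sigma=(\cP_M\rho_n)'$ solves $\sigma=\lambda_n^{-1}\cQ_MJ_n\sigma+\cR_M\rho_n$. Expand it in a Neumann series and replace $(\lambda_n,\rho_n)$ by $(\lambda,\rho_M)$. This changes $\sigma$ by $O(d_n)$ in total variation and proves \eqref{eq:series}.
\end{proof}

\subsection{Smoothness of the Dual Functionals}
By \eqref{eq:err}, the errors are governed by three functionals $\cG$. They are $g$ when $\lambda\ne1$, the operator $\cS$ with values in $L^2$, and $g_f(\phi)=\int f\,\cS\phi$ when $\lambda=1$ and $f$ is bounded. In each case let $G(x)=\cG(1_{[0,x]}-x)$ for $0\le x\le1$. Then $G(0)=G(1)=0$.

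\begin{lemma}\label{lem:G}
There are $\alpha\in(0,1/2]$ and a probability measure $m$, with $m(I)\lesssim|I|^\alpha$ for intervals $I$, such that the following hold.
\begin{enumerate}
\item[(a)] $G\in C^\alpha$, and $\cG\phi=-\int G\,d\phi+\cG(1)\int\phi$ for $\phi\in BV$.
\item[(b)] For $g$ and $g_f$, $(\osc_IG)^2\lesssim|I|^{1-2s}m(I)\log^2(2/|I|)$.
\item[(c)] For $\cS$, the sum of $(\osc_IG)^2$ over $N$ equal cells is $\preceq1+N^{2s-1}$.
\item[(d)] If $\lambda\neq1$ and $s'<s$, then $g$ does not belong to $H^{-s'}$ on any open interval. If $f$ is not of the form $c+\psi-\psi\circ w$ with $\psi\in L^2$, then $g_f$ does not belong to $L^2$ on any open interval.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=k(I)$ be the first time at which the lift of $w^kI$ has length at least $1$. The Gibbs measure $m$ of $-(1+2s)\log w'$ has full support and satisfies $m(I)\lesssim|I|^\alpha$. The Gibbs property \cite{baladi} and \eqref{eq:s} give
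\begin{equation}\label{eq:gibbs}
m(I)\approx|\lambda|^{-2k(I)}|I|^{1+2s},\qquad\int\big((w^j)'\big)^{-2s}dx\approx|\lambda|^{2j}.
\end{equation}
For an interval $J\subset I$, bounded distortion gives $\|\cP^k1_J\|_{BV}\lesssim|I|$. Hence $|g(1_J)|\lesssim|\lambda|^{-k}|I|$. Iterating \eqref{eq:S} gives
\begin{equation}\label{eq:Sk}
\cS\phi=\sum_{j<k}\lambda^{-j-1}\cP^j\phi-k\lambda^{-1}g(\phi)\rho+\lambda^{-k}\cS\cP^k\phi .
\end{equation}
It follows that $|g_f(1_J)|\lesssim(k+1)|I|$, which proves (b). It also follows that
\[
\|\cS1_J\|_{L^2}\lesssim\sum_{j<k}|\lambda|^{-j}|I|\,|w^jI|^{-1/2}+(k+1)|\lambda|^{-k}|I| .
\]
The square of the $j$th summand, summed over the cells with $k(I)>j$, is
\[
\lesssim|\lambda|^{-2j}\int_{(w^j)'\le CN}\frac{dx}{(w^j)'}\lesssim1+N^{2s-1}
\]
by \eqref{eq:gibbs}. This proves (c).

Since $\tau<|\lambda|$, for small $\alpha$ we have $|\lambda|^{-j}\lesssim(|w^jI|/|I|)^{1-2\alpha}$. The bounds above then give $G\in C^\alpha$. The formula in (a) holds for step functions by definition. It extends to $BV$ because, by \eqref{eq:cont} and \eqref{eq:Sk}, $\cG$ is $L^1$-continuous on bounded subsets of $BV$.

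For (d), we may assume $s'\ge0$. Choose a smooth $\psi$, supported in a proper arc, with $g(\psi)\ne0$. Each cell $I$ of length $1/N$ supports a function $\phi_I$ with
\[
\cP^{k(I)+1}\phi_I=\psi/N,\qquad|\phi_I|\lesssim1,\qquad|\phi_I'|\lesssim N .
\]
Then $|g(\phi_I)|^2\approx N^{2s-1}m(I)$, while $\|\sum c_I\phi_I\|_{H^{s'}}^2\lesssim N^{2s'-1}\sum|c_I|^2$. Take $c_I=\overline{g(\phi_I)}$ on the cells inside a given interval. The $H^{-s'}$ norm of $g$ there is then $\gtrsim N^{s-s'}$ for all large $N$, so it is infinite.

Finally, $g_f(\phi-\cP\phi)=\int(f-\mu(f))\phi$. Every interval covers the circle under some iterate of $w$. So if $g_f$ is in $L^2$ on one interval, it is in $L^2(\T)$, and $f-\mu(f)=g_f-g_f\circ w$.
\end{proof}

For an integer $R\ge N$, let $G_R$ be the piecewise linear interpolant of $G$ on $R$ equal cells. Put $F_1=G_R'/N$ and $F_2=G-G_R$. Then
\begin{equation}\label{eq:split}
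\cG\phi=N\int F_1\phi-\int F_2\,d\phi+\cG(1)\int\phi .
\end{equation}
On a cell $I$ we have $|F_1|\le(R/N)\osc_IG$ and $|F_2|\le\osc_IG$. These functions depend on neither $n$ nor $M$.

\begin{framed}
\begin{example}[The origin of the half order]
Suppose that a nonlinear diffeomorphism $Z$ conjugates $w$ to the doubling map, and take $f=e(Z)$. Then $\rho=Z'$ and $g_f=\sum_{j\ge0}e(2^jZ)$. The projection error $(\Pi_n-I)\rho$ is a sawtooth of amplitude $Z''/n$. Its first harmonic, paired with $g_f$, produces the integrals $n^{-1}\int Z''e(2^jZ(x)-nx)\,dx$. A nondegenerate stationary point contributes a multiple of $n^{-3/2}$. This calculation is only an illustration, since the full residual contains infinitely many other oscillations of the same order.
\end{example}
\end{framed}

\section{The Residual as a Sum of Oscillatory Integrals}
Let $M=M_0+\zeta$, where $M$ and $M_0$ are admissible, and suppose that $h:=1/N+\|\zeta\|_{C^3}\le N^{-1/2}$. Fix $C_0$ and consider $k\le C_0\log N$. For a Hilbert-valued function $F$ define
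\[
X^1_{n,k}(F)=n\int F\,M^*r_{n,k}\,dy,\qquad X^2_{n,k}(F)=\int FM'\,d(r_{n,k}\circ M).
\]
We will expand these quantities so that $n$ and $\zeta$ appear only in the phases.

Let $L$ be a large fixed power of $N$. A \emph{term of depth} $k$ is a pair $\gamma=(v,l)$. Here $v$ is an inverse branch of $w^k$ on $[0,1)$, and $l=(l_0,\dots,l_k)\in\Z^{k+1}$ has $|l_i|\le L$. Given $y$, put $x_k=v(y)$ and $x_{i-1}=w(x_i)$, so that $x_0=y$. Define
\begin{gather*}
a=T_{M_0}'\circ M_0,\qquad a_i=a(x_i),\qquad u_0=u_{M_0}\circ M_0,\\
\theta_k=0,\qquad\theta_{i-1}=\frac{\theta_i+l_i}{a_i},\qquad t=\theta_0+l_0,\\
\nu_\gamma=\sum_il_i\delta_{x_i},\qquad\Phi_\gamma=\sum_il_iM_0(x_i).
\end{gather*}
All of the orbit quantities are functions of $y$, and $\Phi_\gamma'=M_0'\,t$. The amplitudes are
\[
c_\gamma=\prod_{i=0}^k\Big(1-\frac{|l_i|}L\Big)\cdot u_0(x_k)\prod_{i=1}^ka_i^{-2}\prod_{i=1}^{k-1}p(\theta_i)\cdot\big(p(\theta_0)-1_{\{l_0=0\}}\big),
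\]
together with $c^1_\gamma=M_0'c_\gamma/(2\pi\ii t)$ and $c^2_\gamma=(M_0')^2c_\gamma$. Where $t=0$ we set $c^1_\gamma=0$. The term with $k=0$ and $l_0=0$ vanishes, and we omit it.

\begin{lemma}\label{lem:osc}
Suppose that $\|F\|_\infty\le N$ if $j=1$, and that $\|F\|_{C^\alpha}\le N$ if $j=2$. Then
\[
X^j_{n,k}(F)=S^j_{n,k}(F)+O\big(\tau^k((k+1)h\|F\|_\infty+N^{-3})\big),
\]
where
\[
S^j_{n,k}(F)=\sum_\gamma\int_0^1F\,c^j_\gamma\,e\big(n\Phi_\gamma+n\nu_\gamma(\zeta)\big)\,dy .
\]
\end{lemma}
\begin{proof}
Write $T=T_M$ and $\omega_i=nM(x_i)$. For the integer grid on the line, let $\chi(z,\omega)$ be the value at $\omega$ of $(\Pi-I)1_{[\omega+z,\infty)}$. It is periodic in $\omega$, vanishes for $|z|>1$, and is Lipschitz in $z$ on each side of $0$. Also
\begin{equation}\label{eq:chi}
(\partial_\omega-\partial_z)\chi=\Lambda(z)\sum_{b\in\Z}\delta(\omega-b)-\delta(z).
\end{equation}
For $k\ge1$, the definition of $r_{n,k}$ is a sum over paths of grid points,
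\[
r_{n,k}(My)=\sum_{X_1,\dots,X_k}\frac{(J_nu_M)(\{X_k\})}{T'(X_1)\cdots T'(X_k)}\prod_{i=2}^k\Lambda_i\cdot\chi\big(n(TX_1-My),\omega_0\big),
\]
with $\Lambda_i=\Lambda(n(TX_i-X_{i-1}))$. We compare it with the linear model
\begin{equation}\label{eq:model}
\frac1n\sum_v\frac{u_0(x_k)}{a_1\cdots a_k}\sum_{z_i\in\Z-\omega_i}\ \prod_{i=2}^k\Lambda(a_iz_i-z_{i-1})\cdot\chi(a_1z_1,\omega_0).
\end{equation}

Call a path \emph{close} if $\|TX_1-My\|$ and all $\|TX_i-X_{i-1}\|$ are at most $2/n$. A close path has the form $X_i=M(x_i)+z_i/n$, with $|z_i|\le C$, for exactly one $v$. Every nonzero summand of either expression comes from a close path. For such a path, corresponding arguments of $\Lambda$ differ by $O(h)$. The first arguments of $\chi$ differ by $O(h)$ and have the same sign. Also $T'(X_i)=a_i+O(h)$, and the initial mass is $(u_0(x_k)+O(h))/n$. By \eqref{eq:pseudo}, the two summands differ by at most
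\[
\frac{C\tau^k}n\Big[(1+Ch)^{k+1}\prod_i(\Lambda_i+Ch)-\prod_i\Lambda_i\Big].
\]
Sum this forward from $X_k$. At each step the $\Lambda_i$ add up to one, and there are at most five close continuations. There are $n$ starting points, and each path confines $y$ to an interval of length $O(1/n)$. The model is therefore correct to $O((k+1)h\tau^k/n)$ in $L^1$.

The derivative $r_{n,k}'$ is given by the same exact formula, with $\chi$ replaced by $n$ times \eqref{eq:chi}. Its atoms lie where $\omega_0$ or $\omega_1$ is an integer, and so do those of the corresponding model. The same comparison gives an error $O((k+1)h\tau^k)$ in total variation. Replacing the factors $M'$ by $M_0'$ costs no more. For $k=0$, one only freezes $u_M$ across a cell, and the model is $n^{-1}u_0(y)\int\chi(z,\omega_0)\,dz$.

Now regard $\omega_0,\dots,\omega_k$ as independent variables. The $l$th Fourier coefficient of the inner sum in \eqref{eq:model} is the integral of its summand against $e(\sum_{i\ge1}l_iz_i-l_0\omega_0)$. Integrating in $z_k,\dots,z_2$ in turn produces the factors $p(\theta_{i-1})/a_i$. For the kernel \eqref{eq:chi}, the remaining integral is $(p(\theta_0)-1_{\{l_0=0\}})/a_1$. For $\chi$ it is this number divided by $2\pi\ii t$.

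Finally, shift each $\omega_i$ by a constant $\beta_i$ and pair the model with $F$. Jumps and atoms move at a Lipschitz rate, and their sizes are Lipschitz in $\beta$. The pairing is thus $C^\alpha$ in $\beta$, with norm at most $C^kN^C\le N^{C'}$. Its Fej\'er mean of order $L$, evaluated at $\beta=0$, is $S^j_{n,k}(F)$. The error $O((k+1)N^{C'}L^{-\alpha})$ is below $\tau^kN^{-3}$ if $L$ is a large enough power of $N$.
\end{proof}

To bound the amplitudes, put
\[
\pi_v=\prod_{i=1}^k\frac1{a_i},\qquad q_i=\frac{p(\theta_{i-1})}{a_i}\ \ (i\ge2),\qquad q_1=\begin{cases}\br{\theta_0}^{-2},&l_0\ne0,\\1,&l_0=0,\end{cases}\qquad W_\gamma=\pi_v\prod_{i=1}^kq_i .
\]
Note that $\pi_v\lesssim\tau^k$ and $\sum_v\pi_v\lesssim1$. The \emph{free index} is $l_0$ in the case $l_0\ne0$, and $l_1$ in the case $l_0=0$. An \emph{altered weight} is obtained from $W_\gamma$ by replacing at most two factors $q_i$ by $\br{\theta_{i-1}}^{-1}$. The factor $q_1$ is not replaced when $l_0=0$. Let $\widehat W_\gamma$ be the sum of all altered weights, including $W_\gamma$. Within each of the two cases, $W_\gamma$ and $\widehat W_\gamma$ do not depend on the free index.

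\begin{lemma}\label{lem:W}
At every $y$ the following hold.
\begin{enumerate}
\item[(a)] $|c^1_\gamma|\lesssim W_\gamma|t|\br t^{-2}$ and $|c^2_\gamma|\lesssim W_\gamma|t|\br t^{-1}$.
\item[(b)] For $i\ge2$ and fixed $l_{i+1},\dots,l_k$, we have $\sum_{l_i}q_i\le1$ and $q_i\le1/a_i$.
\item[(c)] $|W_\gamma'|\preceq\widehat W_\gamma$ and $(|t'|+\sum_i|l_i|)W_\gamma\lesssim\br t\widehat W_\gamma$.
\item[(d)] $\sum_\gamma\widehat W_\gamma\br t^{-1}\preceq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\sin^2\pi\theta_0=\sin^2\pi t$, we have $|p(\theta_0)-1_{\{l_0=0\}}|\lesssim q_1t^2\br t^{-2}$. This gives (a). For $a\ge1$, Poisson summation gives the exact identity
\[
\frac1a\sum_{l\in\Z}p\Big(\frac{\theta+l}a\Big)=\sum_{b\in\Z}\Lambda(ab)e(b\theta)=1,
\]
which proves (b).

The recursion for the $\theta_i$ gives $|\theta_i'|\lesssim\sum_{j\ge i}|\theta_j|$ and $\sum|l_i|\lesssim|t|+\sum|\theta_j|$. Also $p(\theta)+|p'(\theta)|\lesssim\br\theta^{-2}$, and $\theta_0=t$ when $l_0=0$. These facts prove (c).

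For (d), sum first over the free index and then over the remaining indices in increasing order. The factor $\br t^{-1}$ and each altered factor cost $O(\log L)$. The factor $q_1$ costs $O(1)$, and every other factor costs at most $1$ by (b). Finally sum over $v$.
\end{proof}

The phases may have critical points of any order. This is harmless because the amplitudes vanish there.

\begin{lemma}\label{lem:level}
Let $B$ be Lipschitz on $[0,1]$ and vanish wherever $t$ does. For every $c\in\mathbb R$,
\[
\int_0^1|tB|\,\overline H_N(\Phi_\gamma-c)\,dy\lesssim\frac1N\int_0^1\big(|B'|+\br t|B|\big)\,dy .
\]
\end{lemma}
\begin{proof}
We have $|\Phi_\gamma'|\approx|t|$ and $\int_\T\overline H_N\lesssim1/N$. By the area formula, it suffices to bound $\sum_i|B(y_i)|$ by a multiple of the integral on the right, for any finite set $y_1<y_2<\cdots$ on which $\Phi_\gamma$ is constant modulo $1$. On $[y_i,y_{i+1}]$, either $\Phi_\gamma'$ has a zero or $\int|\Phi_\gamma'|\ge1$. In both cases
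\[
|B(y_i)|\le\int_{y_i}^{y_{i+1}}\big(|B'|+|\Phi_\gamma'||B|\big)\,dy .
\]
The last point contributes at most $\int_0^1(|B'|+|B|)$.
\end{proof}

\section{Approximation of Invariant Measures}
From now on a tilde marks the quantities attached to a second term $\tilde\gamma$ at a second point $\tilde y$.

\begin{lemma}\label{lem:sieve}
For any two depths $k,\tilde k\le C_0\log N$ and any $F,\tilde F\in L^2$,
\[
\sum_{\gamma,\tilde\gamma}\iint|Fc^1_\gamma|(y)\,|\tilde Fc^1_{\tilde\gamma}|(\tilde y)\,\overline H_N(\Phi-\tilde\Phi)\,dy\,d\tilde y\preceq\frac1N\|F\|_{L^2}\|\tilde F\|_{L^2}.
\]
\end{lemma}
\begin{proof}
We may assume that both norms equal one. By Lemma \ref{lem:W}(a) and the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:schur}
|Fc^1_\gamma||\tilde Fc^1_{\tilde\gamma}|\lesssim W_\gamma W_{\tilde\gamma}\Big(\frac{|F|^2}{\br t}\frac{\tilde t^2}{\br{\tilde t}^3}+\frac{|\tilde F|^2}{\br{\tilde t}}\frac{t^2}{\br t^3}\Big).
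\end{equation}
In the first summand, integrate in $\tilde y$ using Lemma \ref{lem:level} with $B=W_{\tilde\gamma}\tilde t\br{\tilde t}^{-3}$. Lemma \ref{lem:W}(c) gives $|B'|+\br{\tilde t}|B|\preceq\widehat W_{\tilde\gamma}\br{\tilde t}^{-1}$. Now sum over both terms by Lemma \ref{lem:W}(d). The second summand is symmetric.
\end{proof}

\begin{theorem}\label{th:measure}
Let $w$ be any $C^4$ circle map with $w'>1$, and let $\mu_n$ be the invariant probability measure of $\Pi_n\cP$. For every bounded measurable $f$ and all large $N$,
\[
\rms_N\big(\mu_n(f)-\mu(f)\big)\le C\|f\|_\infty N^{-3/2}\log^CN,
\]
where $C$ depends only on $w$. The same rate holds for $\|\mu_n-\mu\|_{H^{-r}}$ with any $r>1/2$, and for $d_{BL}(\mu_n,\mu)$.
\end{theorem}
\begin{proof}
Take $\lambda=1$, $M=M_0=\mathrm{id}$ and $\|f\|_\infty=1$. By \eqref{eq:err}, $\rho_n-\rho=\sum_{j\ge0}\cP^jr_n$. Here $r_n$ has mean zero, $\|r_n\|_{L^1}\lesssim1/N$ and $\|r_n\|_{BV}\lesssim1$. By the spectral gap, the part of the sum with $j>C_0\log N$ is $O(N^{-2})$ if $C_0$ is large. In particular $\|\rho_n-\rho\|_{L^1}\preceq1/N$. Only this norm was used to bound $\sigma_n$ in Lemma \ref{lem:res}, so $\|\sigma_n\|_{TV}\preceq1/N$.

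Put $F=\sum_{j\le C_0\log N}f\circ w^j$, so that $\|F\|_\infty\preceq1$. By \eqref{eq:K}, \eqref{eq:series} and Lemma \ref{lem:osc},
\[
\mu_n(f)-\mu(f)=\frac1n\sum_{k\le C_0\log N}S^1_{n,k}(F)+O(N^{-2}\log^CN).
\]
Expanding the square and applying Lemma \ref{lem:sieve} gives $\|S^1_{\cdot,k}(F)\|_N^2\preceq1/N$. This proves the first claim.

For the second, apply the first to $f=e(bx)$ and sum the squared bounds against $\br b^{-2r}$ over $b\in\Z$. Finally $d_{BL}\lesssim\|\cdot\|_{H^{-1}}$, since bounded Lipschitz functions belong to $H^1$.
\end{proof}

Wavelet methods use nested dyadic grids. For these, the average over $n$ can be replaced by a single choice of the base length.

\begin{corollary}\label{cor:dyadic}
Place the origin at a fixed point of $w$. For real $n$, define $\mu_n$ from the cells $[i/n,(i+1)/n)\cap[0,1)$. Then for almost every $\beta\in[1,2]$,
\[
d_{BL}(\mu_{\beta2^j},\mu)=O(j^C2^{-3j/2})\qquad(j\to\infty).
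\]
\end{corollary}
\begin{proof}
Lemma \ref{lem:res} holds unchanged, with $J_n$ splitting a jump linearly between the ends of its cell. In Lemma \ref{lem:osc}, with $j=1$, take $x_i\in[0,1)$. The one short cell affects only those $(v,y)$ for which some $\|x_i\|\le C/N$. For fixed $(v,y)$, both the exact sum and the model are $O(\pi_v/n)$, since there are $O(1)$ choices of $z_k$. Also
\[
\sum_v\int\pi_v1_{\{\|x_i\|\le C/N\}}\,dy=\int_{\|x\|\le C/N}\cP^{k-i}1\,dx\lesssim\frac1N .
\]
The additional error in Lemma \ref{lem:osc} is thus $O((k+1)\|F\|_\infty/N)$, which is harmless when $\lambda=1$.

The kernel of the average over real $n$ is also $O(\overline H_N)$. The proof of Theorem \ref{th:measure} therefore gives $\int_1^2d_{BL}(\mu_{\beta2^j},\mu)^2d\beta\lesssim j^C2^{-3j}$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{Approximation of Eigenvalues}
When $|\lambda|<1$, the series \eqref{eq:series} multiplies depth $k$ by $\lambda^{-k}$. Lemma \ref{lem:sieve} gives no decay in $k$, so it is no longer enough. We use the warp to obtain the factor $\tau^k$ and the square-root cancellation at the same time.

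\subsection{Splitting the Warp}\label{sec:splitwarp}
Fix small $\epsilon,\eta>0$. Choose a level $i$ in \eqref{eq:warp} with $\ell:=2^{-i}\approx N^{-\eta}$, and write $\varphi_j=\varphi_{i,j}$. Each coefficient is the sum of the first $m$ terms of its series and $2^{-m}$ times an independent copy of itself. With a suitable $m$ we obtain
\[
M=M_0+\zeta,\qquad\zeta=A\sum_j\xi_j\varphi_j,\qquad A\approx N^{\epsilon-1},\qquad h\lesssim N^{\epsilon+3\eta-1}.
\]
Here $M_0$ is admissible, and the $\xi_j$ are independent of $M_0$ and of each other. We write $\E_\zeta$ for expectation given $M_0$.

For a \emph{configuration} $(\gamma,y;\tilde\gamma,\tilde y)$, put $\nu=\nu_\gamma-\nu_{\tilde\gamma}$ and
\[
\Xi=\min\big\{1,\ (2-N^{\epsilon/2}\max_j|\nu(\varphi_j)|)_+\big\}.
\]
If some $|\nu(\varphi_j)|\ge N^{-\epsilon/2}$, then $\E_\zeta e(n\nu(\zeta))$ is smaller than every power of $N$. Otherwise $\Xi=1$ and $|\nu(\zeta)|\le N^{\epsilon-1}$, because only $O(\log N)$ of the numbers $\nu(\varphi_j)$ are nonzero. Therefore
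\begin{equation}\label{eq:EH}
\big|\E_\zeta H_N(\Phi-\tilde\Phi+\nu(\zeta))\big|\lesssim N^{2\epsilon}\,\Xi\,\overline H_N(\Phi-\tilde\Phi)+O(N^{-\infty}).
\end{equation}
The last term can always be ignored, since $\sum_\gamma W_\gamma\lesssim L$.

Call the configuration \emph{resonant} if $\Xi>0$. Join two of its points $x_i,\tilde x_i$ when their distance is at most $4\ell$, and call the connected components \emph{clusters}. The $O(\log N)$ functions $\varphi_j$ that are nonzero somewhere on a cluster sum to one on it and vanish at all other points. Since $\nu$ has integer masses,
\begin{equation}\label{eq:cluster}
\text{in a resonant configuration every cluster has $\nu$-mass zero.}
\end{equation}

\subsection{Cancellation along Backward Orbits}
Each cluster imposes one linear constraint on the indices. Orbits with few clusters impose few constraints, but the next lemma shows that there are correspondingly few such orbits.

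\begin{lemma}\label{lem:count}
Fix $y,\tilde y$ and $k\le C_0\log N$. In the list $x_1,\dots,x_k,\tilde x_1,\dots,\tilde x_k$, call a point \emph{old} if it is within $N^{-\eta/2}$ of an earlier point, and \emph{new} otherwise. Then
\[
\sum_{v,\tilde v}\ \prod_{x\ \mathrm{new}}\frac1{a(x)}\preceq1 .
\]
\end{lemma}
\begin{proof}
Choose $b\approx\log N$ so that $N^{-\eta/2}\|w'\|_\infty^b$ is less than half the smallest distance between two preimages of a point. In each of the two orbits, form a block from the last old index and the $b-1$ indices before it, stopping at index $1$. Repeat with the indices that precede the block. This covers all old indices by $O(1)$ disjoint blocks. For each block, record the index of an earlier point $z$ that is close to its last point. There are $\preceq1$ possible records of blocks and indices.

Fix a record and generate the points in the order of the list. If a block ends at $x_i$, then its point $x_{i-j}$ must be the preimage of $x_{i-j-1}$ nearest to $w^jz$. The point $w^jz$ is already known, since it is an earlier point or a forward iterate of $y$ or $\tilde y$. So there is no choice within a block, and each weight there is at most one. Outside the blocks every point is new. A run of $j$ such indices contributes at most $\sup\cP_{M_0}^j1\lesssim1$, and there are $O(1)$ runs.
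\end{proof}

\begin{prop}\label{prop:main}
Let $M$ be the random warp, and let $F$ be deterministic and as in Lemma \ref{lem:osc}. For every $\delta>0$, $j\in\{1,2\}$ and $k\le C_0\log N$,
\[
\E\|X^j_{\cdot,k}(F)\|_N^2\lesssim N^\delta\tau^{2k}\big(N^{-1}\|F\|_{L^2}^2+N^{-2}\|F\|_\infty^2+N^{-6}\big).
\]
\end{prop}
\begin{proof}
Take $\epsilon$ and $\eta$ small compared with $\delta$. By Lemma \ref{lem:osc}, it suffices to bound $S^j_{n,k}(F)$. Expand the square and use \eqref{eq:EH}, Lemma \ref{lem:W}(a), the arithmetic--geometric mean inequality, and symmetry. This gives
\[
\E_\zeta\|S^j_{\cdot,k}(F)\|_N^2\lesssim N^{2\epsilon}\sum_{\gamma,\tilde\gamma}\iint|F(y)|^2W_\gamma W_{\tilde\gamma}\frac{\tilde t^2}{\br{\tilde t}^2}\,\Xi\,\overline H_N(\Phi-\tilde\Phi)\,d\tilde y\,dy .
\]
Apply Lemma \ref{lem:level} in $\tilde y$ with $B=W_{\tilde\gamma}\,\Xi\,\tilde t\br{\tilde t}^{-2}$. We have $|\partial_{\tilde y}\Xi|\lesssim N^{\epsilon+\eta}\sum_i|\tilde l_i|$. By Lemma \ref{lem:W}(c), the right side is
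\begin{equation}\label{eq:Sigma}
\preceq N^{3\epsilon+\eta-1}\iint|F(y)|^2\,\Sigma(y,\tilde y)\,d\tilde y\,dy,\qquad\Sigma=\sum_{\text{resonant}}W_\gamma\widehat W_{\tilde\gamma}.
\end{equation}

To estimate $\Sigma$, fix $v,\tilde v$, one altered weight, and whether each of $l_0,\tilde l_0$ vanishes. Sum first over the two free indices, which are attached to points $x_*$ and $\tilde x_*$. By \eqref{eq:cluster}, their difference is determined by the other indices. If adding an integer $b$ to both preserves resonance, then $|b|\,|\varphi_j(x_*)-\varphi_j(\tilde x_*)|\le1$ for all $j$. Since the $\varphi_j$ reproduce affine functions locally,
\[
\max_j|\varphi_j(x_*)-\varphi_j(\tilde x_*)|\gtrsim\|x_*-\tilde x_*\| .
\]
The number of resonant choices is therefore $\lesssim\min(L,1/D)$, where $D(y,\tilde y)$ is the distance between the sets $\{y\}\cup w^{-1}y$ and $\{\tilde y\}\cup w^{-1}\tilde y$. Next sum over $l_1$ and $\tilde l_1$, if they are not free, at a cost $\preceq1$.

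Keep the constraints \eqref{eq:cluster} only for the clusters that avoid $x_0,x_1,\tilde x_0,\tilde x_1$. Sum over $l_2,\dots,l_k,\tilde l_2,\dots,\tilde l_k$ in this order. By Lemma \ref{lem:W}(b), each sum costs at most one. The first index to be summed in a retained cluster is determined by its other members, so that sum costs at most $1/a$ at the corresponding point. The two altered factors and the four discarded clusters cost an additional factor $\preceq1$.

Clusters have diameter less than $N^{-\eta/2}$. So distinct new points lie in distinct clusters, and $a$ varies by $O(N^{-\eta/2})$ on each cluster. Using $\pi_v\pi_{\tilde v}\lesssim\tau^{2k}$ and Lemma \ref{lem:count}, we obtain
\[
\Sigma\preceq\min(L,1/D)\sum_{v,\tilde v}\pi_v\pi_{\tilde v}\prod_{x\ \mathrm{new}}\frac1{a(x)}\preceq\min(L,1/D)\,\tau^{2k}.
\]
Since $\int\min(L,1/D)\,d\tilde y\preceq1$, the result follows from \eqref{eq:Sigma}.
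\end{proof}

\subsection{Error Bounds for Eigenvalues and Eigenfunctions}
Put $\Gamma_N=N^{s-3/2}$.

\begin{theorem}\label{th:eig}
Let $\lambda$ be a simple eigenvalue with $|\lambda|>\kappa$, and let $M$ be the random warp. For every $\delta>0$,
\[
\E\|\lambda_n-\lambda\|_N^2\lesssim N^\delta\Gamma_N^2,\qquad\E\|M^*\rho_n-\rho\|_N^2\lesssim N^\delta(N^{-2}+\Gamma_N^2),
\]
where the eigenfunctions are measured in $L^2$. Almost surely, $\rms_N(\lambda_n-\lambda)\le N^{s-3/2+o(1)}$.
\end{theorem}
\begin{proof}
Insert \eqref{eq:series} in \eqref{eq:split}, and put $\Omega=\|F_1\|_\infty+\|F_2\|_\infty$. By \eqref{eq:K}, for $C_0$ large,
\begin{equation}\label{eq:main}
\cG M^*r_n=\sum_{k\le C_0\log N}\lambda^{-k}\Big(\frac NnX^1_{n,k}(F_1)-X^2_{n,k}(F_2)\Big)+O\big(\Omega(d_n+1/N)\big).
\end{equation}
Take $R=N$, and let $V^2=\sum_I(\osc_IG)^2$, summed over the $N$ cells. Then $\|F_j\|_{L^2}^2\le V^2/N$ and $\|F_j\|_\infty\le V$. Since $\tau<|\lambda|$, Proposition \ref{prop:main} bounds $\E\|\cdot\|_N^2$ of the sum in \eqref{eq:main} by $CN^\delta(V^2N^{-2}+N^{-6})$. By Lemma \ref{lem:G}, $V^2N^{-2}\preceq\Gamma_N^2$ for $g$, and $V^2N^{-2}\preceq N^{-2}+\Gamma_N^2$ for $\cS$.

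By \eqref{eq:err}, $d_n\lesssim|g(M^*r_n)|+\|\cS M^*r_n\|_{L^2}$, and the first term vanishes when $\lambda=1$. Since $\Omega\lesssim N^{-\alpha}$, the remainder $\Omega d_n$ can be absorbed on the left. Hence
\begin{equation}\label{eq:dn}
\E\|d_n\|_N^2\lesssim N^\delta(N^{-2}+\Gamma_N^2).
\end{equation}
For $g$, parts (a) and (b) of Lemma \ref{lem:G} give $\Omega\preceq N^{-\alpha/2}\min(1,N\Gamma_N)$. By \eqref{eq:dn}, the remainder in \eqref{eq:main} is then smaller than $\Gamma_N$ by a power of $N$. This proves the first bound. The almost sure statement follows from Markov's inequality and the Borel--Cantelli lemma along dyadic $N$.
\end{proof}

\section{Exactness of the Rates}
For the converse we isolate the terms that see the grid only once. Up to negligible errors they are the Fourier coefficients of a multiple of the dual functional, and the other terms are almost orthogonal to them.

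\begin{theorem}\label{th:exact}
Let $M$ be the random warp, and let $E_n$ be either of the following errors:
\begin{enumerate}
\item[(i)] $E_n=\lambda_n-\lambda$, where $\lambda\ne1$ is a simple eigenvalue with $|\lambda|>\kappa$;
\item[(ii)] $E_n=\int f\,(M^*\rho_n-\rho)$, where $\lambda=1$, and $f$ is Lipschitz and not of the form $c+\psi-\psi\circ w$ with $\psi\in L^2$.
\end{enumerate}
Then, almost surely,
\[
\limsup_{N\to\infty}\frac{\log\rms_N(E_n)}{\log N}=s(\lambda)-\frac32 .
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{th:eig} in case (i), and Theorem \ref{th:measure} for $T_M$ in case (ii). For the lower bound let $\cG$ be $g$ or $g_f$, so that $E_n=\cG M^*r_n$.

Call a sequence \emph{negligible} if its $\E\|\cdot\|_N^2$ is $O(N^{-c}\Gamma_N^2)$ for some $c>0$. Write $\equiv$ for equality up to a negligible sequence. Fix $\eta$ small compared with $\alpha$ and $1/r$, and then $\epsilon$ small compared with $\eta$. Split the warp as in Section \ref{sec:splitwarp}. The constants $C$ in exponents $N^{C\epsilon}$ below do not depend on $\epsilon$ or $\eta$.

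\smallskip\noindent\emph{Step 1: truncation.}
Take $R=\lceil N^{1+\epsilon}\rceil$. Lemma \ref{lem:G} gives $\Omega\preceq N^{\epsilon-\alpha/2}\min(1,N\Gamma_N)$ and
\begin{equation}\label{eq:F}
\|F_2\|_{L^2}^2\preceq N^{1-2\epsilon(1-s)}\Gamma_N^2,\qquad\int_I|F_1|^2\preceq N^{1+2\epsilon}\Gamma_N^2|I|^\alpha\quad(|I|\ge1/N).
\end{equation}
Proposition \ref{prop:main} and \eqref{eq:dn} hold for every $\delta>0$. They show that the remainder in \eqref{eq:main} and the sum containing $F_2$ are negligible. So are the depths $k>k_0:=\lfloor C\epsilon\log N\rfloor$, if $C$ is large. By Lemma \ref{lem:osc},
\begin{equation}\label{eq:trunc}
\frac nNE_n\equiv\sum_{k\le k_0}\lambda^{-k}S^1_{n,k}(F_1).
\end{equation}

Next consider the terms with $\max_i|l_i|>L_1$. For such a term, $|t|$ or some $|\theta_i|$ is $\gtrsim L_1$. Prescribing $\sum_il_i$ fixes the free index. Summing as in Lemma \ref{lem:W}(d), the total of $W_\gamma\br t^{-1}$ over these terms, with $\sum_il_i$ prescribed, is $\preceq1/L_1$. In a resonant configuration $\sum l_i=\sum\tilde l_i$. Hence \eqref{eq:EH}, \eqref{eq:schur} and the proof of Lemma \ref{lem:sieve} bound the mean square of their contribution by $N^{C\epsilon}\Gamma_N^2/L_1$. We may therefore restrict \eqref{eq:trunc} to $|l_i|\le L_1=N^{C'\epsilon}$.

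Let $D^+_n$ be the part of this sum in which $l$ is a standard basis vector. Let $D^-_n$ be the part in which $-l$ is one. Write the whole sum as $D^\pm_n+O^\pm_n$.

\smallskip\noindent\emph{Step 2: almost orthogonality.}
We claim that, for some $c>0$,
\begin{equation}\label{eq:orth}
\E|(O^\pm,D^\pm)_N|^2\lesssim N^{-c}\Gamma_N^4 .
\end{equation}
The inner product is an integral of $H_N(\Phi-\tilde\Phi+\nu(\zeta))$ over configurations, against a complex measure that does not depend on $\zeta$. Now $|\nu(\zeta)|\le N^{C\epsilon-1}$ always, so the kernel is at most $N^{C\epsilon}\overline H_N(\Phi-\tilde\Phi)$. Multiply the absolute value of the measure by this bound, and call the result $\mathfrak m$.

By Lemma \ref{lem:sieve} and \eqref{eq:F}, $\mathfrak m$ has total mass at most $N^{C\epsilon}\Gamma_N^2$. Call a subset of $\T$ \emph{thin} if it is a union of $N^{C\epsilon}$ intervals of length $N^{C\epsilon}\ell$. For the same reasons, the configurations with $y$ or $\tilde y$ in a thin set have mass at most $N^{C\epsilon}\ell^{\alpha/2}\Gamma_N^2$.

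Suppose that two points $x_i,x_j$ of $\gamma$, with $i<j$, are within $8\ell$ of each other. Then $\|w^{j-i}y-y\|\le N^{C\epsilon}\ell$. So $y$ lies in a thin set around the periodic points of period at most $k_0$. Outside this set, each cluster contains at most one $x_i$. Since $\tilde\gamma$ belongs to $D^\pm$ and $\gamma$ does not, \eqref{eq:cluster} fails, and the kernel has mean $O(N^{-\infty})$.

The kernels of two configurations are independent, given $M_0$, unless a point of one is within $4\ell$ of a point of the other. For a fixed first configuration, that event confines $y$ or $\tilde y$ of the second to a thin set. Expanding the square therefore bounds the left side of \eqref{eq:orth} by $N^{C\epsilon-\alpha\eta/2}\Gamma_N^4$. This proves the claim.

\smallskip\noindent\emph{Step 3: identification of $D^\pm$.}
Set $P_{-1}=0$, $P_0=1$, and
\[
P_i=\prod_{j=1}^ip\Big(\frac1{(T_{M_0}^j)'\circ M_0}\Big).
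\]
Since $p'(0)=0$, bounded distortion gives $\|P_i-P_{i-1}\|_{C^1}\lesssim\tau^i$. Let $P$ be the corresponding infinite product formed with $M$ in place of $M_0$. It is a positive $C^1$ function, and $\|P-P_{k_0}\|_{C^1}\lesssim h+\tau^{k_0}$.

Suppose that $l_i=\pm1$ is the only nonzero index. Then $\theta_j=0$ for $j\ge i$, and $\theta_j=\pm1/(a_{j+1}\cdots a_i)$ for $j<i$. Change variables to $x=x_i$, and sum over the deeper branches and over $k\ge i$. The result is
\begin{equation}\label{eq:D}
D_n^\pm=\pm\frac{1-1/L}{2\pi\ii}\sum_{i\le k_0}\lambda^{-i}\int F_1\,\cP^i\big(\Psi_i\,e(\pm nM)\big)\,dy,
\end{equation}
where
\[
\Psi_i=(P_i-P_{i-1})\,M_0'\sum_{j\le k_0-i}\lambda^{-j}\big(\cQ_{M_0}^ju_{M_0}\big)\circ M_0 .
\]
We have $\|\Psi_i\|_{C^1}\lesssim\tau^i$. Put $\Psi=(\rho/M')'P$. By \eqref{eq:rho}, $\sum_i\Psi_i$ is within $O(N^{-c})$ of $\lambda\Psi$ in $C^1$.

Use \eqref{eq:split} to replace the pairing with $F_1$ in \eqref{eq:D} by $N^{-1}\cG$. The term with $\cG(1)$ is $O(N^{-2})$. For the term with $F_2$, note that $(\cP^i\phi)'=\cP^i((\phi/(w^i)')')$. Bessel's inequality in $n$ bounds this term by $CN^{-1/2}\|F_2\|_{L^2}$ in $\|\cdot\|_N$, which is negligible.

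In case (i), $\lambda^{-i}g(\cP^i\phi)=g(\phi)$. In case (ii),
\[
g_f(\cP^i\phi)=g_f(\phi)-\sum_{j<i}\int(f-\mu(f))\circ w^j\cdot\phi .
\]
One integration by parts shows that the last sum contributes $O(N^{C\epsilon-2})$ to \eqref{eq:D}. Finally, \eqref{eq:split} with $R=N$ and Bessel's inequality give $\|N^{-1}\cG(\psi\,e(\pm nM))\|_N\preceq\Gamma_N\|\psi\|_{C^1}$ for every $\psi$. Altogether,
\begin{equation}\label{eq:Dfinal}
D_n^\pm\equiv\widehat D_n^\pm:=\pm\frac\lambda{2\pi\ii N}\,\cG\big(\Psi\,e(\pm nM)\big).
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
The function $\rho/M'$ is almost surely nonconstant. In case (i) this is because $\int\rho=0$, and in case (ii) because $M'=\rho$ has probability zero. So $\Psi$ is a $C^1$ function with no zero on some interval.

Suppose that, for some small $c'>0$, we have $\|\widehat D^+\|_N+\|\widehat D^-\|_N\le N^{-c'}\Gamma_N$ for all large dyadic $N$. By \eqref{eq:Dfinal}, the Fourier coefficients of $\Psi\cG$ in the coordinate $M$ then place it in $H^{-s+c'/2}$. Dividing by $\Psi$ on the interval contradicts Lemma \ref{lem:G}(d). Thus, for every small $c'>0$, the opposite inequality holds for infinitely many dyadic $N$.

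By the Borel--Cantelli lemma there is $c>0$ such that, almost surely and for all large dyadic $N$, the negligible sequences above have norm at most $N^{-c}\Gamma_N$ and $|(O^\pm,D^\pm)_N|\le N^{-c}\Gamma_N^2$. Take $c'<c/2$. For infinitely many $N$ and one choice of sign,
\[
\|D^\pm+O^\pm\|_N\ge\|D^\pm\|_N-\frac{|(O^\pm,D^\pm)_N|}{\|D^\pm\|_N}\gtrsim N^{-c'}\Gamma_N .
\]
By \eqref{eq:trunc}, the same lower bound holds for $\|E\|_N$. Letting $c'\to0$ completes the proof.
\end{proof}

\end{document}
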